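# Combining Predictions of Insurance Claims after Repeated Feedback to the Analysts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combination weights for claim cost predictions are often trained on a validation set that has already been used to give feedback to the analysts. The classical risk bounds do not cover this practice. We study it for bounded claims, $n$ independent validation observations hidden from the analysts, and $K$ candidates, each of which may depend arbitrarily on all earlier feedback. First, if exact validation scores are reported, every combination method has worst-case excess risk at least of order $\min(1,K/n)$. Second, a new method publishes its entire combined prediction after every submission and still matches the best candidate in squared error at the rate $(\log K)/n$, up to powers of $\log n$. Apart from those powers, this rate cannot be improved even without feedback. The combination is a nonlinear function of the candidates' predictions. Third, when the covariate distribution is known, ordinary convex weights attain the same rate. In that case the squared error and Gini score of every submission can also be reported, up to normalizations common to all candidates, with error $\sqrt{(\log K)/n}$ times powers of $\log n$.

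## 1. Introduction

An insurance tariff is seldom built in one pass. Analysts submit predictions of the claim cost, learn how they scored on validation data, and revise them. The predictions are then combined. Claims are rare and slow to settle, so a fresh validation set for each revision is usually out of reach.

Ye et al. (2022) document such a project. Thirteen analysts received their validation scores and were allowed to modify their models. The combination weights were then trained on part of that same validation set (see their Remark 2). Their risk bound for ARM-Tweedie has a remainder of order $(\log K)/n$, but it relies on assessing each fitted candidate on observations that did not influence it. Feedback removes this independence. The present paper asks whether the rate survives when feedback follows every submission.

The theory of model combination is well developed for candidates that are independent of the validation data. Yang (2001, 2004) and Tsybakov (2003) studied the rates for matching the best candidate and the best convex combination. Audibert (2007) and Lecué and Rigollet (2014) obtained the rate $(\log K)/n$ with high probability. Bellec (2018) and Peng (2026) allow the candidates to use the same responses, provided that they are affine functions of them.

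Reuse of validation data is the subject of adaptive data analysis (Dwork et al. 2015). For any bounded loss, the Ladder of Blum and Hardt (2015) tracks the best score so far with error $n^{-1/3}$, and Hardt (2017) improved this to $n^{-2/5}$, both up to logarithms. On a finite domain, Bassily et al. (2016) answer exponentially many adaptive queries with error $n^{-1/3}$, up to logarithms of the domain size and the number of queries. Lyu and Talwar (2025) show that this is optimal for methods that must be accurate both on the sample and on the population. All these rates are much slower than $1/n$. To our knowledge, no earlier method comes within logarithmic factors of the classical combination rate for arbitrary feedback-driven candidates.

This paper makes three contributions. First, exact score feedback raises the worst-case price of combining from $(\log K)/n$ to at least order $\min(1,K/n)$, whatever method is used afterwards. Second, and mainly, a new method called the *cascade* restores the classical price up to powers of $\log n$. It needs bounded claims and a hidden validation sample, but no restriction on the analysts' strategies. Third, with a known covariate distribution, the cascade also supplies convex weights and nearly root-$n$ accurate scores for all submissions.

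Section 2 describes the setting, and Section 3 treats exact feedback. Section 4 presents the cascade and its risk bounds. Section 5 concludes. The proofs are in the appendices.

## 2. General Methodology

### 2.1. Data

Let $X$ be the covariates of a policy, with distribution $P_X$, and let $Y$ be its claim cost. Write $P$ for their joint distribution and $f(x)=E(Y\mid X=x)$. The inner product and norm of $L^2(P_X)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The validation set consists of $n\ge3$ independent draws from $P$. All functions and strategies are taken to be measurable.

**Assumption 1.** The claim cost and all candidate predictions take values in $[0,1]$.

Thus the monetary unit is the policy limit. The mass at zero and the severity distribution are arbitrary. Unbounded Tweedie claims are covered in Corollary 1.

### 2.2. Project Description

A *combiner* holds the validation set and knows the number $K\ge2$ of rounds. Round $t$ has three steps.

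1. (Prediction) An analyst submits a function $f_t$. A revised model counts as a new submission.
2. (Model Combination) The combiner forms a combined prediction $\delta_t$.
3. (Feedback) The combiner makes an announcement to all analysts.

**Assumption 2.** Each $f_t$ is a function of the earlier announcements and of side information $\omega$ that is independent of the validation set.

**Remark 1.** The analysts may collude, use any training data that are independent of the validation set, and even know $P$. They are not told which policies form the validation set.

### 2.3. Measures of Prediction Accuracy

The *excess risk* in round $t$ is
$$\|f-\delta_t\|^2-\min_{k\le t}\|f-f_k\|^2 .$$
For a probability vector $w$ on $\{1,\dots,t\}$, write $f_w=\sum_kw_kf_k$. In the terminology of Yang (2004), competing with the best $f_k$ is combining for adaptation, and competing with the best $f_w$ is combining for improvement.

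Let $(X',Y')$ be an independent copy of $(X,Y)$. For a prediction $g$, define
$$S(g)=\|g\|^2-2\langle f,g\rangle,\qquad \Gamma(g)=\langle f,r_g\rangle,\qquad r_g(x)=E\,\mathrm{sign}\{g(x)-g(X')\}.$$
The mean square error of $g$ is $S(g)+EY^2$. The population version of the normalized Gini index in Ye et al. (2022), with ties broken at random, is $2\Gamma(g)/E|Y-Y'|$. Neither $EY^2$ nor $E|Y-Y'|$ depends on the candidate.

## 3. Performance under Exact Feedback

Part (a) below is the classical lower bound, included for comparison. Part (b) adapts the sample reconstruction idea of Hardt and Ullman (2014).

**Proposition 1.** *Let $K\ge3$. There is a covariate distribution, known to the combiner, for which the following hold within Assumptions 1 and 2.*

*(a) There are $K$ fixed candidates such that every combination method has, for some $P$, expected final excess risk at least $\min(\lfloor\log_2K\rfloor,n)/(16n)$.*

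*(b) Suppose that the validation mean square error of each submission is announced. Analysts who know $f$ have a strategy against which every combination method has, for some $P$, expected final excess risk at least $\min(K-2,n)/(16n)$.*

So the feedback and the combination method have to be designed together.

## 4. Model Combination

### 4.1. Some Existing Methods

A prediction can be improved by adding to it any function that correlates with its residuals (Friedman 2001; Hébert-Johnson et al. 2018). If this is done only when the improvement exceeds a threshold $\tau$, there are $O(1/\tau)$ changes. The whole interaction then has a short description, which limits overfitting. Such rare updates underlie Hardt and Rothblum (2010), Blum and Hardt (2015), Dwork et al. (2015), and the guess-and-check method of Rogers et al. (2020).

Informally, a description of $(\log K)/\tau$ bits gives an excess risk of order $\tau+(\log K)/(n\tau)$. This cannot be made smaller than order $n^{-1/2}$.

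The cascade passes this barrier by allowing one fold of the validation set to be overfitted. A second fold learns to correct the first. We show that the second fold needs only a fraction as many updates, because its work is bounded by the information that has leaked. A third fold corrects the second, and so on. After about $\log n$ folds, there is one that never causes an update and can certify every prediction.

The telescoping across folds is reminiscent of multilevel Monte Carlo (Giles 2008). The quadratic offsets in the tests are in the spirit of Liang et al. (2015).

### 4.2. The Cascade

Put $L=\lceil\log n\rceil$ and $m=\lfloor n/L\rfloor$. Form $L$ disjoint folds of $m$ observations, and let $P_i$ denote averaging over fold $i$. For a step budget $N$ and a failure probability $\beta\in(0,1)$, set
$$\eta=\frac1{3L},\qquad c_i=\frac12+\frac{i-1}L,\qquad \Lambda=\log\frac{3(N+2L)}\beta,\qquad \tau=\frac{18000L^2\Lambda}m,\qquad \varepsilon=2L\tau .$$
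Let $\mathrm{clip}$ denote projection onto $[0,1]$.

The state consists of the following functions of $x$:

- $W_1,\dots,W_L$, initially equal to $1/2$;
- $U_i,V_i,Q_i$ for $2\le i\le L$, initially equal to $0$.

Put $A_1=\emptyset$ and, for $i\ge2$,
$$\Phi_i=U_i^2+V_i^2+Q_i,\qquad A_i=\{x:\Phi_i(x)\le1\}.$$
The predictions of the layers are $g_1=W_1$ and
$$g_i=\begin{cases}g_{i-1}+\eta\,(U_i+V_i\,g_{i-1})&\text{on }A_i,\\ W_i&\text{outside }A_i.\end{cases}\tag{1}$$
The combined prediction is $\delta=\mathrm{clip}(g_L)$. Thus layer $i$ makes a small affine correction to layer $i-1$. Where the accumulated correction has grown too large, it uses its own prediction $W_i$.

For a function $h$ of $x$, write
$$\varphi_i(h)(x,y)=\{y-g_i(x)\}h(x)-c_ih(x)^2 .$$

> **Algorithm 1. One step of the cascade.**
>
> - Receive a *probe*, that is, a function $h$ with values in $[-1,1]$.
> - Set $h_L=h$ and $h_{i-1}=h_i\mathbf 1_{A_i}$ for $i=L,\dots,1$. In particular, $h_0=0$.
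> - Compute
> $$T_i^{\rm fit}=P_i\varphi_i(h_i-h_{i-1})\qquad(1\le i\le L),$$
> $$T_i^{\rm link}=P_i\varphi_i(h_{i-1})-P_{i-1}\varphi_{i-1}(h_{i-1})\qquad(2\le i\le L).$$
> A test *fires* if its statistic exceeds $\tau$. Announce which tests fire.
> - If fit test $i$ fires, replace $W_i$ by $\mathrm{clip}(W_i+h_i-h_{i-1})$.
> - If link test $i$ fires, add $h_{i-1}$ to $U_i$, add $g_{i-1}h_{i-1}$ to $V_i$, and add $h_{i-1}^2$ to $Q_i$.
>
> All updates use the values from the start of the step. The probe *passes* if no test fires.

A *direction* is a $[-1,1]$-valued function computed from the submissions and the current state. It is recomputed whenever the state changes.

> **Algorithm 2. Round $t$ of the cascade.**
>
> - List the directions $\delta-g_L$ and $f_k-\delta$ for $k\le t$. Further directions may be added.
> - For each listed direction $d$, apply Algorithm 1 to the probes $\pm2^{-a}d$, $a=0,\dots,\lceil\log_2n\rceil$. Restart this sweep as soon as a probe does not pass.
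> - When a whole sweep passes, announce $\delta_t=\delta$. Keep the state for the next round.
>
> If the total number of probes that did not pass reaches $n$, stop probing and keep $\delta$ fixed from then on.

If the list never has more than $D$ directions, there are at most
$$N=2D(K+n)(1+\lceil\log_2n\rceil)\tag{2}$$
steps. We use this value as the step budget.

**Remark 2.** With the basic list, the running time is polynomial in $n$ and $K$, and $P_X$ is not used. For a new policy $x$, one obtains $\delta_t(x)$ from $f_1(x),\dots,f_t(x)$ by replaying at most $n$ update steps.

### 4.3. Performance of the Cascade

Below, $C$ denotes an absolute constant, and
$$\rho=\frac{(\log n)^4\log(nK/\beta)}n .$$

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\beta$, Algorithm 2 with the basic list satisfies, for all $t\le K$,*
$$\|f-\delta_t\|^2\le\min_{k\le t}\|f-f_k\|^2+C\rho,$$
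$$\|f-\delta_t\|^2\le\min_w\|f-f_w\|^2+C\sqrt\rho .$$

Taking $\beta=1/n$ bounds the expected excess risk. The result matches Proposition 1(a) up to powers of $\log n$.

The next theorem assumes that $P_X$ is known. This holds, for example, when the validation policies are drawn independently from a portfolio whose covariates are on file.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that the combiner knows $P_X$. Add the directions $1$, $r_\delta$, $f_k$, $r_{f_k}$ and $f_k-f_l$, for $k,l\le t$. With probability at least $1-\beta$, the bounds of Theorem 1 and the following statements hold for all $t\le K$, even if all the quantities computed below are announced.*

*(a) (Scores) For every $k\le t$, the numbers*
$$\langle\delta_t,1\rangle,\qquad \|f_k\|^2-2\langle\delta_t,f_k\rangle,\qquad\langle\delta_t,r_{f_k}\rangle$$
*are within $C\sqrt\rho$ of $EY$, $S(f_k)$ and $\Gamma(f_k)$, respectively.*

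*(b) (Gini index) $\Gamma(\delta_t)\ge\max_{k\le t}\Gamma(f_k)-C\sqrt\rho$.*

*(c) (Weights) Let $\hat w$ minimize $\|\delta_t-f_w\|^2+\sum_{k\le t}w_k\|\delta_t-f_k\|^2$ over probability vectors. Then*
$$\|f-f_{\hat w}\|^2\le\min_{k\le t}\|f-f_k\|^2+C\rho .$$

The criterion in (c) is $Q$-aggregation (Dai et al. 2012), with $\delta_t$ in place of the response.

**Remark 3.** Part (a) needs some knowledge of $P_X$. When $Y=0$, the score $S(f_k)=Ef_k(X)^2$ is an arbitrary statistical query. On a large enough domain, no method answers more than order $n^2$ adaptive queries of this kind to a small constant accuracy (Steinke and Ullman 2015). Part (a) is also consistent with Lyu and Talwar (2025), since our scores need not be close to the raw validation averages.

**Corollary 1.** *Suppose that Assumption 2 holds, that $Y$ given $X$ is Tweedie with power $p\in(1,2)$ and dispersion at most $\bar\sigma^2$, and that $f$ and the candidates take values in $[0,B_2]$. Apply the cascade to claims truncated at a suitable multiple of $\log n$ and rescaled. With probability at least $1-\beta$, the excess risk in every round is at most $C'(\log n)^2\rho$, where $C'$ depends only on $p$, $\bar\sigma^2$ and $B_2$.*

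## 5. Conclusions and Discussion

**Can one validation set serve both for feedback and for combination?** Yes, under Assumptions 1 and 2. The analysts may inspect the complete combined prediction after each submission. The price of adaptation still grows only logarithmically in the number of submissions and decreases almost as $1/n$.

**Does the form of the feedback matter?** It does in the worst case. With exact scores, about $n$ submissions can force a constant excess risk. With the cascade, the excess risk vanishes whenever $\log K=o(n/\log^4n)$. This comparison casts no doubt on the empirical findings of Ye et al. (2022), whose project had a single round of revision.

**What is not settled?** We do not know whether any extra power of $\log n$ is necessary. Nor have we shown that convex weights can attain the fast rate when $P_X$ is unknown. The constants were chosen to keep the proof short and are too large to give useful numerical bounds at the size of the Kangaroo data of Ye et al. (2022).

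## Appendix A. Proofs of Theorems 1 and 2

### A.1. A More General Result

We first analyze Algorithm 1 for an arbitrary adaptive sequence of probes.

**Theorem A1.** *Let $Y\in[0,1]$. Apply Algorithm 1 to at most $N$ probes. Suppose that each probe is a function of the earlier test outcomes and of a variable $\omega$ independent of the validation set. With probability at least $1-\beta$:*

*(i) fewer than $n$ probes fail to pass;*

*(ii) whenever a probe $h$ passes, the current $g_L$ satisfies $\langle f-g_L,h\rangle\le2\|h\|^2+\varepsilon$.*

### A.2. Proof of Theorem A1

A zero probe always passes, so we may assume that there are exactly $N$ steps. Let $M_i^{\rm fit}$ and $M_i^{\rm link}$ count the firings of the two tests of layer $i$. Put
$$M_1^{\rm link}=0,\qquad M_i=M_i^{\rm fit}+M_i^{\rm link},\qquad M_{L+1}=0 .$$

**Step 1: bounds on the state.** For any sequence of probes and test outcomes, whether or not it comes from data,
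$$-1\le g_i\le2,\qquad\Phi_i\le12.\tag{3}$$
To see the first bound, suppose that $|g_{i-1}|\le2$. On $A_i$, the Cauchy–Schwarz inequality gives $|g_i-g_{i-1}|\le\eta\sqrt5\le1/L$. Outside $A_i$ we have $g_i\in[0,1]$. By induction, $g_i$ is within $(i-1)/L$ of $[0,1]$.

For the second bound, note that $U_i,V_i,Q_i$ change at $x$ only while $\Phi_i(x)\le1$. One update moves the vector $(U_i,V_i,\sqrt{Q_i})$ by at most $\sqrt6$. Hence $\Phi_i\le(1+\sqrt6)^2<12$. This also shows that a point which leaves $A_i$ never returns.

**Step 2: the fit tests.** Suppose that fit test $i$ fires, and put $v=h_i-h_{i-1}$. The function $v$ vanishes on $A_i$, and $g_i=W_i$ elsewhere. Let $W_i^+$ be the updated function. Since $c_i\ge1/2$ and $y\in[0,1]$,
$$\varphi_i(v)\le\tfrac12\{(y-W_i)^2-(y-W_i-v)^2\}\le\tfrac12\{(y-W_i)^2-(y-W_i^+)^2\}.$$
Sum over all firings of this test. The sum is at most $\frac12(y-\frac12)^2\le\frac18$, and it vanishes at points that never leave $A_i$. All other points have final value $\Phi_i>1$ when $i\ge2$. Averaging over fold $i$ gives
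$$\tau M_1\le\tfrac18,\qquad \tau M_i^{\rm fit}\le\tfrac18P_i\Phi_i\quad(i\ge2).\tag{4}$$
Here and in Steps 3 and 5, the symbols $U_i,V_i,Q_i,\Phi_i$ denote final values.

**Step 3: the link tests.** Fix $i\ge2$, and index the firings of link test $i$ by $s$. Let $v_s,\gamma_s,U_{i,s},V_{i,s}$ be the values of $h_{i-1},g_{i-1},U_i,V_i$ at the start of firing $s$. Then
$$U_i=\sum_sv_s,\qquad V_i=\sum_s\gamma_sv_s,\qquad Q_i=\sum_sv_s^2 .$$
Expanding the squares of the first two sums and using $|\gamma_s|\le2$, we get
$$\sum_s(U_{i,s}+V_{i,s}\gamma_s)v_s=\tfrac12(U_i^2+V_i^2)-\tfrac12\sum_s(1+\gamma_s^2)v_s^2\ \ge\ \tfrac12(U_i^2+V_i^2)-\tfrac52Q_i .$$
Define
$$\Psi_i(x,y)=yU_i(x)-V_i(x)-c_{i-1}Q_i(x).$$
Summed over these firings, the functions $\varphi_{i-1}(h_{i-1})$ give exactly $\Psi_i$.

Wherever $v_s\ne0$, the first case of (1) applies. Also $c_i=c_{i-1}+3\eta$. Hence the functions $\varphi_i(h_{i-1})$ sum to
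$$\Psi_i-\eta\sum_s(U_{i,s}+V_{i,s}\gamma_s)v_s-3\eta Q_i\ \le\ \Psi_i-\tfrac\eta2\Phi_i .$$
Each firing has $T_i^{\rm link}>\tau$, so
$$\tau M_i^{\rm link}+\tfrac\eta4P_i\Phi_i\le P_i\big(\Psi_i-\tfrac\eta4\Phi_i\big)-P_{i-1}\Psi_i .\tag{5}$$

**Step 4: the information used from one fold.** Fold $j$ is read only by fit test $j$ and by link tests $j$ and $j+1$, where these exist. Let $\nu_j$ be their total number of firings. Then $\nu_j\le M_j+M_{j+1}$.

Consider any rule that maps $\omega$ and a complete sequence of test outcomes to a function $\xi(x,y)$ with $|\xi|\le1$. We claim that, with probability at least $1-e^{1-\Lambda}$, the function produced by the actual run satisfies
$$P_j\xi\le P\xi+P\xi^2+\frac{(\nu_j+1)\Lambda}m .\tag{6}$$

Condition on $\omega$ and on all folds other than $j$. There are at most $3N$ pairs consisting of a step and a test that reads fold $j$. For each subset $F$ of these pairs, define an artificial run. In it, the tests that read fold $j$ fire exactly at the pairs in $F$, and all other tests are computed from their folds as usual.

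This run does not use fold $j$. Its function $\xi_F$ is therefore fixed under our conditioning. Since $e^u\le1+u+u^2$ for $|u|\le1$, Markov's inequality gives
$$\Pr\Big\{P_j\xi_F>P\xi_F+P\xi_F^2+\frac{(|F|+1)\Lambda}m\Big\}\le e^{-(|F|+1)\Lambda}.$$
The sum of these probabilities over all $F$ is at most
$$e^{-\Lambda}(1+e^{-\Lambda})^{3N}\le e^{1-\Lambda},$$
because $e^\Lambda\ge3N$. By induction on the steps, the actual run equals the artificial run whose $F$ is the actual set of firings of these tests. That set has size $\nu_j$, which proves (6).

We use (6) twice for each $i\ge2$ in Step 5 and once for each of the $N$ steps in Step 7. All these inequalities hold together with probability at least $1-(2L+N)e^{1-\Lambda}\ge1-\beta$. We work on this event.

**Step 5: a recursion for the counts.** By (3) and $c_{i-1}\le3/2$,
$$|\Psi_i|\le\big(\sqrt2+\tfrac32\sqrt{12}\big)\sqrt{\Phi_i}\le6.7\sqrt{\Phi_i}.$$
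Since $\eta\le1/6$, we also have $|\Psi_i-\eta\Phi_i/4|\le7\sqrt{\Phi_i}$. Put $\lambda=\eta/400$ and
$$\xi=\lambda\big(\Psi_i-\tfrac\eta4\Phi_i\big),\qquad\xi'=-\lambda\Psi_i .$$
Both functions are bounded by $1$ in absolute value, in artificial runs as well. Pointwise,
$$\xi+\xi'+\xi^2+\xi'^2\le\lambda\big(98\lambda-\tfrac\eta4\big)\Phi_i\le0 .$$
Apply (6) to $\xi$ on fold $i$ and to $\xi'$ on fold $i-1$, and add. The population terms have a nonpositive sum, so (5) yields
$$\tau M_i^{\rm link}+\tfrac\eta4P_i\Phi_i\le\frac{400\Lambda}{\eta m}(\nu_{i-1}+\nu_i+2).$$
Multiply by $1/(2\eta)\ge1$ and use (4):
$$\tau M_i\le\frac{200\Lambda}{\eta^2m}(\nu_{i-1}+\nu_i+2)=\frac\tau{10}(\nu_{i-1}+\nu_i+2).$$
Since $\nu_{i-1}+\nu_i\le M_{i-1}+2M_i+M_{i+1}$, we obtain
$$8M_i\le M_{i-1}+M_{i+1}+2\qquad(2\le i\le L).\tag{7}$$

**Step 6: geometric decay.** Set $\Delta_i=M_i-4^{1-i}M_1-\frac13$ for $1\le i\le L+1$. Then $\Delta_1<0$ and $\Delta_{L+1}<0$. Inequality (7) implies
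$$8\Delta_i\le\Delta_{i-1}+\Delta_{i+1}\qquad(2\le i\le L).$$
A positive maximum of the $\Delta_i$ would contradict this. Hence
$$M_i\le4^{1-i}M_1+\tfrac13 .$$
By (4), $M_1\le1/(8\tau)\le n/10$. Thus $\sum_iM_i\le\frac43M_1+\frac L3<n$, which proves (i).

Moreover, $4^{L-1}\ge n/4$, so $M_L\le\frac25+\frac13<1$. As $M_L$ is an integer, $M_L=0$. Therefore $\nu_L=0$.

**Step 7: certification by the last fold.** Fix a step with probe $h$, and write $\varphi=\varphi_L(h)$. By (3), $|\varphi|\le\frac72|h|$. Apply (6) to $-\varphi/25$ on fold $L$. Since $\nu_L=0$,
$$P\varphi\le P_L\varphi+\tfrac12\|h\|^2+\frac{25\Lambda}m .$$
The functions $h_i-h_{i-1}$ and $h_{i-1}$ have disjoint supports, so $\varphi_i(h_i)=\varphi_i(h_i-h_{i-1})+\varphi_i(h_{i-1})$. The statistics therefore telescope:
$$P_L\varphi=\sum_{i=1}^LT_i^{\rm fit}+\sum_{i=2}^LT_i^{\rm link}.$$
If $h$ passes, this is at most $(2L-1)\tau$. Since $c_L\le3/2$ and $25\Lambda/m\le\tau$,
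$$\langle f-g_L,h\rangle=P\varphi+c_L\|h\|^2\le2\|h\|^2+2L\tau .$$
This proves (ii). ∎

### A.3. From Probes to Directions

Every submission, state and announcement in Algorithm 2 is determined by $\omega$ and the test outcomes. The same is true of the scores and weights in Theorem 2, because $P_X$ is fixed. So Theorem A1 applies. On its event, probing is never stopped, and every round ends with a sweep in which all probes pass.

Consider the end of a round and a listed direction $d$. For each scale $\lambda=2^{-a}$ in the sweep,
$$|\langle f-g_L,d\rangle|\le2\lambda\|d\|^2+\varepsilon/\lambda .$$
If $\|d\|\le\sqrt\varepsilon$, take $\lambda=1$. Otherwise take a scale $\lambda=u\sqrt\varepsilon/\|d\|$ with $u\in[1/2,1]$, which exists because $\varepsilon\ge1/n$. As $2u+1/u\le3$, both cases give
$$|\langle f-g_L,d\rangle|\le3\sqrt\varepsilon\,\|d\|+\varepsilon .\tag{8}$$

Since $f\in[0,1]$ and $\delta_t=\mathrm{clip}(g_L)$, we have $(f-g_L)(\delta_t-g_L)\ge(\delta_t-g_L)^2$. Using (8) with $d=\delta_t-g_L$ gives $\|\delta_t-g_L\|\le4\sqrt\varepsilon$. Hence every listed direction satisfies
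$$|\langle f-\delta_t,d\rangle|\le7\sqrt\varepsilon\,\|d\|+\varepsilon .\tag{9}$$

In both theorems we may take $D\le K^2+3K+3$. By (2) and $m\ge n/(2L)$, it follows that $\varepsilon\le C\rho$. We may assume that $\varepsilon\le1$, since otherwise all the claims are trivial for a large enough $C$. The right side of (9) is then at most $8\sqrt\varepsilon$.

### A.4. Proof of Theorem 1

For any $g$,
$$\|f-\delta_t\|^2-\|f-g\|^2=2\langle f-\delta_t,g-\delta_t\rangle-\|g-\delta_t\|^2 .$$
For $g=f_k$, (9) bounds the right side by
$$\sup_{z\ge0}\,(14\sqrt\varepsilon z+2\varepsilon-z^2)=51\varepsilon .$$
For $g=f_w$, it is at most $2\sum_kw_k\langle f-\delta_t,f_k-\delta_t\rangle\le16\sqrt\varepsilon$. ∎

### A.5. Proof of Theorem 2

(a) Apply (9) to the directions $1$, $f_k$ and $r_{f_k}$.

(b) For any $g$, symmetry in $X$ and $X'$ gives
$$\langle\delta_t,r_g\rangle=\tfrac12E\big[\{\delta_t(X)-\delta_t(X')\}\,\mathrm{sign}\{g(X)-g(X')\}\big]\le\langle\delta_t,r_{\delta_t}\rangle .$$
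By (9),
$$\Gamma(\delta_t)\ge\langle\delta_t,r_{\delta_t}\rangle-8\sqrt\varepsilon\ge\langle\delta_t,r_{f_k}\rangle-8\sqrt\varepsilon\ge\Gamma(f_k)-16\sqrt\varepsilon .$$

(c) Let $J$ be half the criterion. It can be written as
$$J(w)=\|\delta_t-f_w\|^2+\tfrac12\sum_kw_k\|f_k-f_w\|^2 .$$
Expand $J$ at its minimizer in the direction of the vertex $l$. The linear term is nonnegative, so
$$\|\delta_t-f_l\|^2\ge J(\hat w)+\tfrac12\|f_l-f_{\hat w}\|^2=\|\delta_t-f_{\hat w}\|^2+\tfrac12\sum_k\hat w_k\|f_k-f_l\|^2 .$$
Consequently,
$$\|f-f_{\hat w}\|^2-\|f-f_l\|^2\le\sum_k\hat w_k\Big\{2\langle f-\delta_t,f_l-f_k\rangle-\tfrac12\|f_l-f_k\|^2\Big\}.$$
By (9), each term in braces is at most $\sup_{z\ge0}(14\sqrt\varepsilon z+2\varepsilon-z^2/2)=100\varepsilon$. ∎

## Appendix B. Remaining Proofs

### B.1. Proof of Corollary 1

Given $X$, the claim is compound Poisson–gamma with gamma scale $\theta\le\bar\theta:=\bar\sigma^2(p-1)B_2^{p-1}$. Its cumulant generating function has derivative $f(X)(1-u\theta)^{-1/(p-1)}$. Hence $E(e^{uY}\mid X)$ is uniformly bounded at $u=1/(2\bar\theta)$.

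We can therefore choose $B=C_1\log n\ge B_2$, with $C_1$ depending only on $p$, $\bar\sigma^2$ and $B_2$, such that $E\{(Y-B)_+\mid X\}\le1/n$. Apply Theorem 1 to the responses $\min(Y,B)/B$ and the candidates $f_k/B$, and rescale.

The excess risk relative to the truncated mean is at most $CB^2\rho$. The truncated mean is uniformly within $1/n$ of $f$, so replacing it by $f$ changes each squared distance by at most $2B/n$. ∎

### B.2. Proof of Proposition 1

Give each of the points $1,\dots,n$ probability $1/(2n)$, and give the point $0$ probability $1/2$. For $r\le n$, let $f(1),\dots,f(r)$ be independent fair bits. Put $f=0$ elsewhere and $Y=f(X)$.

Let $H$ be the set of points in $\{1,\dots,r\}$ that do not occur in the validation set. Then
$$E\,P_X(H)=\frac r{2n}\Big(1-\frac1{2n}\Big)^n\ge\frac r{4n}.$$
In both parts we arrange that one candidate equals $f$, while each $f(x)$ with $x\in H$ is a fair bit given everything the combiner sees. The expected excess risk, averaged over $f$, is then at least $E\,P_X(H)/4\ge r/(16n)$. Some $f$ attains at least this average.

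(a) Take $r=\min(\lfloor\log_2K\rfloor,n)$ and submit all $2^r$ possible functions in a fixed order.

(b) Take $r=\min(K-2,n)$. For $x=1,\dots,r$, submit $\frac12+\frac12\mathbf 1_{\{x\}}$. Its validation mean square error equals $1/4$ exactly when $x\in H$, so the analysts learn $H$.

Let $f'$ equal $1-f$ on $H$ and $f$ elsewhere. Submit $f$ and $f'$ in random order. The two functions have the same prior probability and produce the same validation data. Given the data and all submissions, each is the true mean with probability $1/2$.

In both parts, any remaining rounds repeat the last submission. ∎
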